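# BOSS: How Many Sorts Does Robust Registration Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng, Tsakiris and Vidal showed that one sort finds a rotation among any number of outliers, provided the norms of the points identify the inliers. We ask how many sorts are needed when the norms say nothing, as for unit vectors or under an unknown translation. For $k$ noiseless inliers among $\ell$ correspondences with random outliers, and data-independent sorting keys, the answer is $\Theta(1+(\ell/k^4)^{1-1/d})$. Here $d=2$ for rotation search, and $d\ge3$ for rigid registration in $\mathbb R^d$. We first give an algorithm, BOSS, that sorts along a grid after a random Lorentz boost. It i) uses $O(\ell)$ space, ii) tolerates order $k^4$ outliers in $O(\ell\log\ell)$ time, and iii) lowers the RANSAC cost $(\ell/k)^2$ to $(\ell/k)^{4/3}$ in every dimension when data are abundant. We next prove the matching lower bound. Thirdly, we keep the exponent $4$, up to an arbitrarily small loss, for arbitrary outlier densities. Finally, for 3D data, we keep it under noise, down to the statistical limit and up to logarithmic factors.

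## 1. Introduction

> *Henceforth space by itself, and time by itself, are doomed to fade away into mere shadows, and only a kind of union of the two will preserve an independent reality.*
>
> Hermann Minkowski

The ARCS solver [1] recovers a rotation from two noiseless inliers in the time of a sort, because rotations preserve norms and generic outliers do not. This test is void in two common situations. In the Wahba problem the measurements are directions, so all norms are equal. In rigid registration an unknown translation destroys the norms. We treat both at once.

**Problem 1** (*registration without norms*). Consider one of two cases:

- **(S)** rotation search: $X=\mathbb S^2$, $G=\mathrm{SO}(3)$, $d=2$;
- **(E)** rigid registration: $X=\mathbb R^d$, $G=\mathrm{SE}(d)$, $d\ge3$.

Fix $g^*\in G$ and $\mathcal I^*\subset[\ell]$ of size $k\ge2$. We observe independent correspondences $z_i=(x_i,y_i)\in X\times X$. If $i\in\mathcal I^*$, then $z_i$ is an *inlier*: $x_i$ has an unknown law $\mu$, and $y_i=g^*x_i$. Otherwise $z_i$ is an *outlier*, and has an unknown density that may depend on $i$. The task is to find $\mathcal I^*$, from which $g^*$ follows by SVD whenever the inliers determine it.

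Call $z_i$ and $z_j$ *compatible* if $\|x_i-x_j\|=\|y_i-y_j\|$. Any two inliers are compatible. Almost surely no other pair is, since the correspondences compatible with a given one form a null set. So one compatible pair and a linear scan solve Problem 1.

Unlike a norm, compatibility offers nothing obvious to sort by. Existing methods sort repeatedly: the outlier removal step of ARCS+ does so 180 times by default, and GORE [2] once per correspondence. How many sorts are really needed?

**Assumption 1** (*boundedness*). The outlier densities are at most $\Lambda$, and $\mathbb E_\mu\|x\|\le\Lambda$.

**Theorem 1** (BOSS). *Fix $\eta\in(0,1)$. Under Assumption 1, Problem 1 can be solved with probability at least $1-\eta$ using*
$$s=O\big(1+(\ell/k^4)^{1-1/d}\big)$$
*sorts, $O(s\ell\log\ell)$ expected time and $O(\ell)$ space. If $\ell\le k^4$, two inliers can be found with the same probability by $O(1)$ sorts of only $O((\ell/k)^{4/3})$ correspondences.*

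**Remark 1** (*conventions*). Constants $c,C$, and those hidden in $O(\cdot)$, may depend on $d,\Lambda,\eta$ and on the $\varepsilon$ below. The notation $\tilde O$ hides powers of $\log\ell$. We use a real RAM with floors, elementary functions and random reals. The algorithms are given $k$, or a lower bound that then replaces it.

Theorem 1 is proved in §3. Table 1 lists some consequences, and three further results complete the answer.

| | Random pair tests | BOSS |
|---|---|---|
| Outliers tolerated in near-linear time | $k^2$ | $k^4$ |
| Cost of finding two inliers if $\ell\le k^4$ | $(\ell/k)^2$ | $(\ell/k)^{4/3}$ |
| Rotation search if $\ell\ge k^4$ | $\ell^2/k^2$ | $\ell^{3/2}/k^2$ |
| 3D registration if $\ell\ge k^4$ | $\ell^2/k^2$ | $\ell^{5/3}/k^{8/3}$ |

*Table 1. Orders of magnitude, omitting logarithms.*

The first is optimality (§4). Every scheme that forms buckets by a data-independent rule, and tests the pairs within them, needs as much work as BOSS up to a constant factor. This holds for all $2\le k\le\ell/2$ and for arbitrary measurable keys.

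The second removes Assumption 1 (§5). If $k\ge\ell^{1/4+\varepsilon}$, a single tree sort solves Problem 1 in $O(\ell\log^2\ell)$ time, whatever the inlier law and the outlier densities.

The third allows noise of size $\sigma$, for 3D data with random mismatches (§6). Near-linear time suffices once $k\ge C\max\{\ell^{1/4},\sqrt{\ell\sigma^d}\}\sqrt{\log\ell}$. The second term of the maximum is necessary even with unlimited time.

## 2. Prior Art: Quadratic Time Versus Square-Root Inliers

The tension between accuracy and scalability described in [1] can be put in numbers. Methods for extreme outlier rates, such as GORE [2] and TEASER++ [3], examine all pairs of correspondences. The published guarantees we know for faster methods stop at about $\sqrt\ell$ inliers. RANSAC [4] needs order $(\ell/k)^2$ draws to see two inliers together. Dual principal component pursuit tolerates $O(k^2)$ outliers in subspace recovery [5]. A recent registration method [6] recovers order $\sqrt{\ell\log\ell}$ inliers, in growing dimension.

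Sampling nearby correspondences is the idea of NAPSAC [7] and its grid-based successor [8], and BOSS without its boost is such a sampler. We know of no earlier analysis that gives the exponents $4$ and $4/3$, or that identifies the best sampler. Randomly shifted grids are standard; see [9] for a use within RANSAC. Thin rotated grids were used in [10] to report points at a prescribed distance.

Worst-case range searching [11, 12] can find a compatible pair in subquadratic time. The usual trade-off gives $O(\ell^{12/7+\varepsilon})$ for 3D registration. In case (S) with $k=2$, the task is to find two intersecting lines in projective 3-space, and we do not claim the exponent $3/2$ at that endpoint as new. Our point there is the exact dependence on $k$.

The closest work under noise is the generalized voting of Aiger et al. [13, 14], which extends [15]. It counts approximate incidences at resolution $\delta$, for example in time $\tilde O(\ell+\delta^{-4})$ for lines in space. Borderline points may or may not be counted, so its guarantee does not detect a peak much smaller than the background. We borrow its recursion in §6, and add a control sample that cancels the background together with this ambiguity.

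Finally, our lower bound follows the pattern of those for bucketing codes and locality-sensitive hashing [16, 17]. Its analytic inputs are the X-ray inequality of Drury and Christ [18] and a classical argument for averages over curved surfaces [19].

## 3. BOSS: Boost, Sort & Scan

**Basic Idea.** We start from the birthday paradox.

**Lemma 1** (*birthday*). *The probability that $k$ i.i.d. variables with at most $M$ possible values are all distinct is at most $\exp(-k(k-1)/(2M))$.*

Indeed, by Maclaurin's inequality this probability is largest for the uniform law. Let $\operatorname{dist}$ be the geodesic distance on $X$. Lemma 1 gives the following (Appendix A).

**Proposition 1.** *There is $C_0$ such that, with probability at least $1-\eta/3$, two inliers satisfy $\operatorname{dist}(x_i,x_j)\le\rho:=C_0k^{-2/d}$.*

The points $y_i,y_j$ are then equally close. But outliers spread over $2d$ dimensions, so a cell of side $\rho$ in $X\times X$ holds only $O(\ell\rho^{2d})=O(\ell/k^4)$ of them on average. This explains the fourth power.

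If $\ell\gg k^4$, we must bring the two inliers closer without crowding the outliers. In case (E), compatibility says that $z_i-z_j$ is a null vector of the form $\|x\|^2-\|y\|^2$. A Lorentz boost along a null vector shrinks it by any desired factor and preserves volume. We do not know the direction, so we guess it.

**The Keys.** A rotation $A$ defines coordinates $(h_A(x),w_A(x))\in\mathbb R\times\mathbb R^{d-1}$. In case (E) they are the first entry of $Ax$ and its remaining entries. In case (S) they are the polar angle $\theta\in[0,\pi]$ and the longitude $\phi\in(-\pi,\pi]$ of $Ax$. Set
$$\tau=\min\{1,(k^4/\ell)^{1/(2d)}\},\qquad \gamma=8d\rho\tau,$$
so that $\gamma^{2d}=O(1/\ell)$. For rotations $A,B$, define the boost
$$\Phi(x,y)=\Big(\tau\big(h_A(x)+h_B(y)\big),\ \frac{h_A(x)-h_B(y)}{\tau},\ w_A(x),\ w_B(y)\Big)\in\mathbb R^{2d}.\tag{1}$$
The stretched coordinate generalizes the axis constraint of [1, Proposition 1], which corresponds to $A=B$.

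**Algorithm 1** (BOSS). Repeat the following $s=\lceil C\tau^{2-2d}\rceil$ times.

1. Draw $A,B$ uniformly and $\xi$ uniformly in $[0,1]^{2d}$. In case (S), also multiply each $z_i$ by an independent random sign.
2. Sort the correspondences by the key $\lfloor\Phi(z_i)/\gamma+\xi\rfloor\in\mathbb Z^{2d}$.
3. Test the pairs with equal keys. At the first compatible pair $(z_i,z_j)$, return all correspondences compatible with $z_i$.

The signs in step 1 preserve inliers, compatibility and the density bound. The next result is also proved in Appendix A.

**Proposition 2.** *Two given inliers with $\operatorname{dist}(x_i,x_j)\le\rho$ receive equal keys in one round with probability at least $c\tau^{2d-2}$.*

**Proof of Theorem 1.** By Propositions 1 and 2, Algorithm 1 succeeds with probability at least $1-2\eta/3$ if its constant $C$ is large. The number of rounds is as claimed.

The map (1) has Jacobian $2$ in the coordinates $(h_A,h_B,w_A,w_B)$, and the area element of $\mathbb S^2$ is at most $d\theta\,d\phi$. So an outlier falls into any given cell with probability at most $\Lambda\gamma^{2d}=O(1/\ell)$. Every failed test involves an outlier. By independence, each round has $O(\ell)$ failed tests in expectation, which gives the time bound. Only the keys are stored.

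Now let $\ell\le k^4$, $\alpha=k/\ell$ and $n=\lceil C\alpha^{-4/3}\rceil$. If $n\ge\ell$ we are done. Otherwise draw $n$ indices without replacement. The number of inliers drawn has mean $\alpha n\ge C$ and variance at most $\alpha n$. For large $C$ it is at least $k'=\lceil\alpha n/2\rceil\ge2$ with probability at least $1-\eta/3$. Since $n/k'^4=O(1)$, Algorithm 1 needs $O(1)$ rounds on this sample. ∎

**Remark 2** (*sublinear estimation*). Suppose that $\mu$ has a density, $k\ge d$ and $\ell\le k^4$. Given one inlier, $O(\ell/k)$ further random tests find $d$ inliers in expectation, and these determine $g^*$. So $g^*$ is found in time $\tilde O((\ell/k)^{4/3})$ without a full scan.

## 4. Optimality: No Keys Do Better

Could a cleverer key beat the boost? We rule this out on a simple distribution.

**The Uniform Model.** Let $\mathcal I^*$ be a uniform $k$-subset, and let the rotation $R^*$ of $g^*$ be uniform. In case (S), $\mu$ is uniform and the outlier law $\nu$ is uniform on $\Omega=\mathbb S^2\times\mathbb S^2$. This is the synthetic model for robust rotation search in [1], normalized and without noise. In case (E), $\mu$ and the translation $t^*$ are uniform on the unit ball $\mathbb B$, and $\nu$ is uniform on $\Omega=\mathbb B\times2\mathbb B$. All these choices are independent.

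**Definition 1** (*bucket scheme*). A bucket scheme reads a fixed set $\mathcal J$ of $n$ indices. Independently of the data, it draws countably many measurable *buckets* $\mathcal A_t\subset\mathcal J\times X\times X$. Bucket $t$ holds the $N_t$ correspondences with $(i,z_i)\in\mathcal A_t$. The scheme *succeeds* if some bucket holds two inliers, and its *work* is $W=n+\mathbb E\sum_tN_t^2$.

The work counts reads, bucket entries and pair tests, while evaluating keys is free. Buckets may overlap and may depend on the index. So the definition covers RANSAC's samples, grid-based samplers and BOSS.

**Theorem 2.** *Let $2\le k\le\ell/2$. In the uniform model, the least work of a bucket scheme that succeeds with probability at least $1/2$ is*
$$\Theta\Big(\max\big\{(\ell/k)^{4/3},\ \ell\,(\ell/k^4)^{1-1/d}\big\}\Big).$$
*In particular, a scheme with $s$ sorts and $O(\ell)$ tests per sort needs $s=\Omega((\ell/k^4)^{1-1/d})$.*

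The reason is that no small set holds two distant inliers too often (Appendix B).

**Proposition 3.** *Let $Z=(x,y)$ and $Z'=(x',y')$ be two inliers of the uniform model. For every measurable $f:\Omega\to[0,1]$ and every $r\in(0,1]$,*
$$\mathbb E\big[f(Z)f(Z')\,\mathbf 1\{\|x-x'\|>r\}\big]\le Cr^{2-d}\Big(\int f\,d\nu\Big)^{2-1/d}.$$

**Proof of Theorem 2.** For the upper bound, run all rounds of Algorithm 1, on a subsample if $\ell\le k^4$. We have already counted the pairs that involve an outlier. Two inliers with equal keys differ by at most $\gamma/\tau$ in $h_A$, and by at most $\gamma$ in each entry of $w_A$. This has probability $O(\gamma^d/\tau)=O(\rho^d)$, so such pairs add $O(1)$ expected work per round.

For the lower bound, put $\alpha=k/\ell$ and $\kappa=\alpha n$. Two given indices are both inliers with probability at most $\alpha^2$. So $\mathcal J$ has at most $\kappa^2/2$ inlier pairs on average, and success forces $\kappa\ge1$. Take $r=(2\kappa^2)^{-1/d}$. As $\mathbb P(\|x-x'\|\le r)\le r^d$, the probability that $\mathcal J$ has two inliers with $\|x_i-x_j\|\le r$ is at most $1/4$.

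Condition on the buckets, and define
$$f_t(z)=\tfrac1n\,\#\{i\in\mathcal J:(i,z)\in\mathcal A_t\},\qquad a_t=\int f_t\,d\nu.$$
By Proposition 3, bucket $t$ holds on average at most $C\kappa^2r^{2-d}a_t^{2-1/d}$ inlier pairs that are farther apart than $r$. The outliers alone give $\mathbb EN_t\ge na_t/2$. Since $N_t$ is an integer,
$$\mathbb EN_t^2\ge\max\{\mathbb EN_t,(\mathbb EN_t)^2\}\ge(na_t/2)^{2-1/d}.$$
Summing over $t$ and averaging over the buckets, we obtain
$$\tfrac14\le C\kappa^{4-4/d}\,n^{1/d-2}\ \mathbb E\sum_tN_t^2,$$
and hence
$$W\ge n+c\,\alpha^{-4(1-1/d)}\,n^{3/d-2}.$$
The second term decreases in $n$. It equals $c\ell(\ell/k^4)^{1-1/d}$ at $n=\ell$, which gives one bound. It equals $c\alpha^{-4/3}$ at $n=\alpha^{-4/3}$, and for larger $n$ the first term exceeds $\alpha^{-4/3}$. This gives the other. ∎

## 5. BOSS$_{\mathrm T}$: One Sort for Arbitrary Densities

A grid fails if the outliers crowd around the inliers. A data-dependent partition does not.

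**Theorem 3.** *Fix $\varepsilon>0$. If $k\ge\ell^{1/4+\varepsilon}$, Problem 1 can be solved with probability $1-O(1/\ell)$ in $O(\ell\log^2\ell)$ expected time and $O(\ell)$ space. The constants depend only on $d$ and $\varepsilon$.*

**From Motions to Flats.** We map each $z_i$ to a point $p_i\in\mathbb R^{2e}$, so that the inliers are i.i.d. on an $e$-dimensional flat $L$ and the outliers still have densities. In case (E), take $p_i=z_i$ and $e=d$.

In case (S), take $e=1$ and use the axis constraint of [1]. Draw a uniform rotation $Q$, and put $v=Qy-x$ and $p=(v_1/v_3,v_2/v_3)$. Inliers satisfy $b^\top v=0$, where $b$ is the axis of $QR^*$. Almost surely all $p_i$ are defined and this equation describes a line. The map $z\mapsto p$ is a submersion almost everywhere, so outliers keep densities. We condition on $Q$.

**The Tree.** We use the polynomial partitioning of Guth and Katz [20], in the following form.

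**Lemma 2** ([11, Theorem 1.1]). *Given $N$ points in $\mathbb R^D$, with $D$ fixed, and $1<q\le N$, one can compute in $O(Nq+q^3)$ expected time a nonzero polynomial $f$ of degree $O(q^{1/D})$ such that each connected component of $\{f\ne0\}$ contains at most $N/q$ of the points.*

Let $q$ be a large constant, $N=\lceil C_q\log\ell\rceil$ and $H=\lceil\log\ell/\log(q/2)\rceil$.

**Algorithm 2** (BOSS$_{\mathrm T}$). Give the points independent uniform arrival times, and insert them in that order into a tree.

1. Each node stores up to $N$ points. When a node of depth less than $H$ fills, apply Lemma 2 to its points. Create one child for each component of $\{f\ne0\}$, and one for $\{f=0\}$.
2. An arriving point walks down from the root and is stored in the first node that is not full. If there is none, it is dropped.
3. On its way, the point is tested against all points stored in the nodes it visits. Stop at the first compatible pair.

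As $q$ is constant, locating a point among the children takes constant time [21]. So each insertion costs $O(NH)$, apart from the calls to Lemma 2. Theorem 3 now follows from the next result (Appendix C).

**Proposition 4.** *For suitable $q$ and $C_q$, Algorithm 2 fails with probability at most $1/\ell+\exp(-ck^2/\ell^{1/2+\varepsilon})$.*

## 6. BOSS+: Keeping the Exponent Under Noise

With noise, many outlier pairs look compatible, so we replace testing by counting.

**Problem 2** (*noisy registration with mismatches*). Consider case (S), or case (E) with $d=3$ and $\|t^*\|\le1$. The $z_i$ are independent. All $x_i$ have a common law $\mu$ with density at most $\Lambda$, and $\|x_i\|\le1$. Inliers satisfy $\|y_i-g^*x_i\|\le\sigma$. For outliers, $y_i$ is independent of $x_i$ and has a common, arbitrary law. Neither law is known. Estimate $g^*$ in the metric
$$\Delta(g,g')=\max_{\|x\|\le1}\|gx-g'x\|.$$

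Fix a resolution $\delta$ that satisfies, for a small $c$ and a large $C$,
$$\max\{\sigma,1/\ell\}\le\delta\le c,\qquad k\ge C\big(\sqrt{\ell\delta^d\log\ell}+\log\ell\big).\tag{2}$$
The outliers may contribute order $\ell\delta^d$ votes to a motion, far more than $k$. The first step cancels them.

### 6.1 Step 1: Creating a Control Sample

Split the indices into blocks $\{i,j\}$, dropping one index if $\ell$ is odd. Each block puts four points into a *pool*: $(x_i,y_i)$ and $(x_j,y_j)$ with sign $+1$, and $(x_i,y_j)$ and $(x_j,y_i)$ with sign $-1$.

### 6.2 Step 2: Signed Voting

Call $\|y-gx\|$ the *residual* of $(x,y)$ at $g$. Appendix D adapts the recursion of [13, 15] to prove the following.

**Proposition 5.** *There is a family of $\tilde O(\delta^{-6})$ motions $g_v$, depending only on $\delta$, and there are subsets $U_v$ of the pool, such that:*

1. *every point of $U_v$ has residual at most $4\delta$ at $g_v$;*
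2. *some $U_v$ contains every pool point with residual at most $\delta$ at $g^*$;*
3. *membership of a point in $U_v$ depends only on its coordinates and on the unsigned, unordered pool.*

*The sums $S_v$ of the signs in all nonempty $U_v$ can be computed in time $\tilde O(\ell+\sqrt\ell\,\delta^{-2})$ in case (S), and $\tilde O(\ell+\delta^{-6})$ in case (E).*

By property 3, rounding treats the data and the control alike. This yields the next bound (Appendix E).

**Proposition 6.** *Let $k_v$ be the number of inliers in $U_v$. Under (2), with probability $1-O(1/\ell)$, we have $|S_v-k_v|\le k/4$ for all $v$.*

### 6.3 Step 3: Motion Estimation

BOSS+ returns the motion $\hat g=g_v$ with the largest score $S_v$.

**Theorem 4.** *Under (2), $\Delta(\hat g,g^*)=O(\delta)$ with probability $1-O(1/\ell)$. In particular, for $\sigma\le c$ and large $\ell$:*

1. *If $k\ge C\max\{\ell^{1/4},\sqrt{\ell\sigma^d}\}\sqrt{\log\ell}$, then $\delta=\max\{\sigma,\ell^{-1/(2d)}\}$ is admissible and the time is $\tilde O(\ell)$.*
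2. *In case (S), if $k\ge C(\sigma\sqrt{\ell\log\ell}+\log\ell)$, then some admissible $\delta$ gives time $\tilde O(\ell+\ell^{3/2}/k^2)$.*

*Proof.* By Propositions 5 and 6, the best score is at least $3k/4$, so the winning set contains at least $k/2$ inliers. These satisfy $\|\hat gx_i-g^*x_i\|\le5\delta$.

Suppose $D:=\Delta(\hat g,g^*)\ge10\delta$. Along some unit vector, the component of $\hat gx-g^*x$ is an affine function $m^\top x+m_0$ with $\|m\|+|m_0|=D$. Its absolute value is at most $5\delta$ somewhere in the unit ball, so $\|m\|\ge D/4$. Half of the inliers therefore lie in a slab of width at most $40\delta/D$, whose $\mu$-measure is $O(\delta/D)$.

Slabs have finite VC dimension and $k\ge C\log\ell$. So with probability at least $1-1/\ell$, every slab holding half of the inliers has measure at least $1/4$. Hence $D=O(\delta)$. Statement 1 follows by substitution. For statement 2, take $\delta$ of order $\min\{1,k/\sqrt{\ell\log\ell}\}$. ∎

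**Remark 3** (*the statistical limit*). A standard computation shows that $k\gtrsim\sqrt{\ell\sigma^d}$ is necessary. Let $y_i$ be uniform within distance $\sigma\le1$ of $g^*x_i$ for inliers, and uniform on $\mathbb S^2$ or $3\mathbb B$ for outliers. Let $\mathcal I^*$ be uniform, and let $\mathcal I'$ be an independent copy. For each $g^*$, the likelihood ratio against pure outliers has second moment at most
$$\mathbb E\,(C\sigma^{-d})^{|\mathcal I^*\cap\mathcal I'|}\le\exp\big(Ck^2/(\ell\sigma^d)\big),$$
by comparison with sampling with replacement [22]. If $k^2=o(\ell\sigma^d)$, the data are thus within $o(1)$ in total variation of a law that does not involve $g^*$. So for $\sigma\ge\ell^{-1/(2d)}$, insisting on near-linear time costs at most a factor $O(\sqrt{\log\ell})$ in the number of inliers.

## 7. Discussion and Future Work

Our results have limitations. Theorem 2 concerns bucket schemes only. It does not cover adaptive or algebraic algorithms, nor those of §5 and §6. Whether any near-linear algorithm tolerates $k^{4+\varepsilon}$ outliers in the uniform model remains open.

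Theorems 1 and 3, like ARCS, rely on exact tests. Under noise, Theorem 4 recovers the whole trade-off for rotation search once $k\ge C\log\ell$. For 3D registration with $k\ll\ell^{1/4}$ it gives only $\tilde O(\ell^2/k^4)$, which is more than the noiseless cost.

The correspondences must be independent, which excludes all-to-all matching. Finally, our claims are asymptotic: we have neither optimized the constants nor run experiments.

## A. Proofs of Propositions 1 and 2

**Proposition 1.** Let $K=\mathbb S^2$ in case (S), and let $K$ be the ball of radius $12\Lambda/\eta$ in case (E). Then $\mu(K)\ge1-\eta/12$. By Markov's inequality, with probability at least $1-\eta/6$, more than $k/2$ inliers (hence at least two) have $x_i\in K$. Given which ones, they are i.i.d.

If $\rho\ge\operatorname{diam}K$ we are done. Otherwise partition $K$ into at most $C\rho^{-d}$ sets of diameter at most $\rho$. By Lemma 1, these inliers fall into distinct sets with probability at most $\exp(-k^2\rho^d/(16C))$. This is at most $\eta/6$ for large $C_0$. ∎

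**Proposition 2.** We first show the following. Let $\operatorname{dist}(x,x')=r$, with $r\le\pi/2$ in case (S). Then with probability at least $c\tau^{d-1}$ over $A$,
$$(1-\tau^2)r\le h_A(x')-h_A(x)\le r,\qquad\|w_A(x')-w_A(x)\|\le\tau r.\tag{3}$$
We may assume $r>0$. In case (E), it suffices that $A(x'-x)$ make an angle of at most $\tau$ with the first basis vector.

In case (S), let $(\theta(t),\phi(t))$, $0\le t\le r$, be the unit-speed geodesic from $Ax$ to $Ax'$. Its initial point and direction are uniform. So with probability at least $c\tau$, we have $\theta(0)\in(\pi/6,\pi/3)$ and $|\phi(0)|<1$, and the initial direction is within angle $\tau/4$ of that of increasing $\theta$.

By Clairaut's relation, $\phi'\sin^2\theta$ is constant, and its absolute value is at most $\tau/4$. As long as $\sin\theta\ge1/2$, this gives $|\phi'|\le\tau$ and $\theta'^2\ge1-\tau^2/4$. Thus $\theta'$ stays in $[1-\tau^2,1]$. As $r\le\pi/2$, the angle $\theta$ never leaves $(\pi/6,5\pi/6)$, and $|\phi|$ stays below $\pi$. Integration gives (3).

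Now take the two inliers. In case (S), with probability at least $1/2$, the signs leave them at a distance $r\le\min\{\rho,\pi/2\}$. Their $y$-points are at the same distance as their $x$-points. With probability at least $c\tau^{2d-2}$, (3) holds both for the $x$-points under $A$ and for the $y$-points under $B$. Then (1) gives $\|\Phi(z_i)-\Phi(z_j)\|_\infty\le2\rho\tau$. The shifted grid separates these two points with probability at most $2d\cdot2\rho\tau/\gamma=1/2$. ∎

## B. Proof of Proposition 3

Write $a=\int f\,d\nu$.

### B.1 Rotation Search

The Drury–Christ inequality [18] states that integration along lines maps $L^2(\mathbb R^3)$ boundedly into $L^4$ of the space of affine lines, with its motion-invariant measure.

For a function $F$ on $\mathrm{SO}(3)$, let $TF(x,y)$ be its mean over the circle $\{R:Rx=y\}$. We claim that
$$\|TF\|_{L^4(\nu)}\le C\|F\|_{L^2(\mathrm{SO}(3))}.\tag{4}$$
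In unit quaternions this circle is a great circle of $\mathbb S^3$ [1, Appendix A]. Under $\nu$, its law is invariant under left and right multiplication, hence under $\mathrm{SO}(4)$.

Split $|F|$ into four pieces, according to the quaternion coordinate of largest absolute value. Dividing by that coordinate maps the corresponding region onto $[-1,1]^3$, and great circles to lines. On this cube, volume and arc length change by bounded factors. The law of the circle becomes a smooth density on the space of affine lines, which is bounded on the compact set of lines meeting the cube. So the Drury–Christ inequality applies to each piece, and (4) follows.

Take $F(R)=\int f(x,Rx)\,d\mu(x)$. Given $R^*$, the two inliers are independent. Also $Z$ has law $\nu$, and given $Z$ the rotation $R^*$ is uniform on its circle. Hence
$$\mathbb E[f(Z)f(Z')]=\|F\|_2^2=\int f\cdot TF\,d\nu\le C\|f\|_{4/3}\|F\|_2.$$
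Since $0\le f\le1$, we get $\|F\|_2^2\le C^2\|f\|_{4/3}^2\le C^2a^{3/2}$. ∎

### B.2 Rigid Registration

Fix a smooth radial $\psi\ge0$ on $\mathbb R^d$ that equals $1$ for $1\le\|u\|\le2$ and is supported in $1/2\le\|u\|\le4$. With $b$ uniform on $\mathbb S^{d-1}$, define a measure $\omega$ on $\mathbb R^{2d}$ by
$$\int F\,d\omega=\int\psi(u)\,\mathbb E_bF(u,\|u\|b)\,du.$$
It is a smooth, compactly supported density on a smooth hypersurface. So balls of radius $t$ have measure $O(t^{2d-1})$.

**Fourier Decay.** We claim that $|\hat\omega(\zeta)|\le C\|\zeta\|^{1-d}$. Let $\zeta=(\zeta_1,\zeta_2)$, and let $\varsigma$ be the law of $b$. In polar coordinates,
$$\hat\omega(\zeta)=\int_{1/2}^4\psi_0(t)\,\hat\varsigma(t\zeta_1)\,\hat\varsigma(t\zeta_2)\,dt$$
for a smooth $\psi_0$. By symmetry assume $\|\zeta_2\|\le\|\zeta_1\|$. If $\|\zeta_2\|\ge\|\zeta_1\|/2$, apply the standard bound $|\hat\varsigma(\xi)|\le C\|\xi\|^{(1-d)/2}$ [19] to both factors. Otherwise, for every $b$, the phase $\zeta_1^\top u+\|u\|\zeta_2^\top b$ has $u$-gradient of norm at least $\|\zeta_1\|/2$. Repeated integration by parts then gives the claim.

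**One Scale.** For $F:\mathbb R^{2d}\to[0,1]$ with integral $m>0$, we claim that
$$\iint F(z)F(z+v)\,d\omega(v)\,dz\le Cm^{2-1/d}.\tag{5}$$
The left side is at most $Cm$, which settles $m\ge1$. For $m<1$, take a Schwartz function $\varphi$ with $\hat\varphi=1$ on the unit ball, and put $\varphi_t=t^{-2d}\varphi(\cdot/t)$. The bound on balls gives $\|\omega*\varphi_t\|_\infty\le C/t$. The Fourier transform of $\omega-\omega*\varphi_t$ vanishes for $\|\zeta\|\le1/t$, so it is bounded by $Ct^{d-1}$. By Plancherel's theorem, the left side of (5) is at most $Cm^2/t+Ct^{d-1}m$. Choose $t=m^{1/d}$.

**Summing the Scales.** Extend $f$ by zero and put $u=x'-x$. Since $t^*$ has a bounded density, $(x,y,u,R^*)$ has a bounded density with respect to the product of Lebesgue and Haar measures. Moreover $Z'=Z+(u,R^*u)$. Rescaling by $t$, and applying (5) to $F(z)=f(tz)$, gives
$$\mathbb E\big[f(Z)f(Z')\mathbf 1\{t<\|u\|\le2t\}\big]\le Ct^{3d}(at^{-2d})^{2-1/d}=Ct^{2-d}a^{2-1/d}.$$
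Sum over $t=2^jr$, $j\ge0$. The series converges because $d\ge3$. ∎

## C. Proof of Proposition 4

Give each possible node its own random bits for Lemma 2. Let $T_0$ be the tree built from the outliers alone, with the same arrival times and bits. It is independent of the inliers and of their arrival times.

**The Tree Is Shallow.** Let $D_q=O(q^{1/(2e)})$ bound the degrees. The outliers are independent and have densities. So almost surely no nonzero polynomial of degree at most $D_q$ vanishes at $\binom{D_q+2e}{2e}$ of them. For large $C_q$, children of type $\{f=0\}$ therefore never fill in $T_0$.

Condition on the positions of the outliers. Let $P_v$ be the set of outliers that reach node $v$, and suppose $|P_v|\ge N$. Given the stored sets and polynomials of the ancestors, the arrival order within $P_v$ is uniform. So $v$ stores a uniform $N$-subset of $P_v$.

Components of sets $\{f\ne0\}$ with $\deg f\le D_q$ are semialgebraic of bounded complexity [21]. They have finite VC dimension, so they cut out at most $(\ell+1)^V$ subsets of $P_v$, where $V=V(q,e)$. Apply Hoeffding's inequality for sampling without replacement [22] to each subset. Except with probability $(\ell+1)^Ve^{-2N/q^2}\le\ell^{-2}$, every component with at most $N/q$ stored points has at most $2|P_v|/q$ points of $P_v$.

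At most $\ell$ nodes ever fill. So with probability at least $1-1/\ell$ this holds at all of them, and then no node of depth $H$ fills. We condition on such a $T_0$.

**The Flat Reaches Few Nodes.** If $f$ vanishes on $L$, points of $L$ reach only one child. Otherwise $L\setminus\{f=0\}$ has $O(D_q^e)$ components [23]. In both cases points of $L$ reach at most $C_1\sqrt q$ children, where $C_1$ depends only on $e$. For large $q$, the total number of nodes they can reach is at most
$$M=2(C_1\sqrt q)^H=O\big(\ell^{\log(C_1\sqrt q)/\log(q/2)}\big)=O(\ell^{1/2+\varepsilon}).$$

**Two Inliers Meet.** For an inlier $i$, let $v_i$ be the first node on the path of $p_i$ in $T_0$ that is not full when $i$ arrives. The $v_i$ are i.i.d. and take at most $M$ values. By Lemma 1, except with probability $\exp(-ck^2/M)$, we have $v_i=v_j$ for some $i$ arriving before $j$.

In the real run, call a node *clean* if neither it nor an ancestor stores an inlier. By induction on time, a clean node has the same contents as in $T_0$. Indeed, an outlier follows the same route in both trees until it is stored or enters an unclean node, and in the latter case it affects no clean node in either tree.

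An inlier that meets no stored inlier visits only clean nodes. So, unless the algorithm has already succeeded, $i$ is stored at $v_i$. Then $j$ meets a stored inlier at or before $v_j=v_i$. ∎

## D. Proof of Proposition 5

**The Recursion.** Parametrize $\mathrm{SO}(3)$ by the four cubes of Appendix B.1, and in case (E) parametrize translations by $[-1,1]^3$. Subdivide the four parameter cubes dyadically. A node $v$ of level $j$ is a cell with center $g_v$, and every $g$ in it satisfies $\Delta(g,g_v)\le C_12^{-j}$. The same bound holds for the operator norm of the difference of their rotations.

Put $C_2=\sqrt3(1+C_1)$. Let $J\ge1$ be the least integer with $C_2(J+1)2^{-J}\le\delta$, and put
$$\beta=2^{-J},\qquad b_j=C_12^{-j}+2\delta.$$
Then $J=O(\log\ell)$, $\delta=\Theta(J\beta)$, $b_J\le3\delta$, and $b_j=O(J2^{-j})$ for $j\le J$.

A *group* is a subset of the pool, stored as one representative member and the sum of its signs. Each root receives all singletons. A node $v$ of level $j\le J$ does the following.

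1. It discards the groups whose representative has residual greater than $b_j$ at $g_v$.
2. It sorts the remaining groups by the key $\big(\lfloor x/(2^j\beta)\rfloor,\lfloor(y-g_vx)/\beta\rfloor\big)$ of their representatives. It merges groups with equal keys, and keeps the lexicographically least representative.
3. If its list is nonempty and $j<J$, it passes the list to its children.

For a node of level $J$, let $U_v$ be the union of its groups. Signs are never consulted, so property 3 holds.

**Accuracy.** A merge at $v$ changes the representative's vector $y-gx$ by at most
$$\sqrt3\beta+C_12^{-j}\cdot\sqrt3\,2^j\beta=C_2\beta$$
for every $g$ in the cell of $v$. Cells are nested. So at every $g$ in the current cell, the residuals of a member and of its representative differ by at most $(J+1)C_2\beta\le\delta$. With $b_J\le3\delta$, this gives property 1.

Along a chain of cells containing $g^*$, a point with residual at most $\delta$ at $g^*$ has a representative with residual at most $2\delta$ at $g^*$, hence at most $b_j$ at $g_v$. It is never discarded, which gives property 2.

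**Running Time.** The first part of the key takes $O((2^j\beta)^{-d})$ values. In case (E), the second part takes $O((b_j/\beta)^3)$ values. Level $j$ has $O(2^{6j})$ nodes, so its lists have total size $O(J^3\beta^{-6})$.

In case (S), fix the first part of the key and a unit vector $x_0$ in that cell. The vector $u=y-g_vx$ satisfies $\|u+g_vx\|=1$, so
$$\big|\|u+g_vx_0\|^2-1\big|=2|u^\top g_v(x_0-x)|=O(b_j2^j\beta)=O(J\beta).$$
Thus $u$ lies in a ball of radius $b_j$ and within $O(J\beta)$ of a fixed unit sphere. The second part of the key takes $O(J(b_j/\beta)^2)$ values. Over the $O(2^{3j})$ nodes of level $j$, the lists have total size $O(J^32^{-j}\beta^{-4})$.

Case (S) has a second bound. If a point passes step 1 at $v$, the cell of $v$ lies in $\{R:\|y-Rx\|\le2b_j\}$, a set of Haar measure $O(b_j^2)$. Cells have disjoint interiors and measure at least $c2^{-3j}$. So each point represents a group in $O(J^22^j)$ nodes of level $j$, and the total size is $O(J^22^j\ell)$. The smaller of the two bounds is at most their geometric mean, $\tilde O(\sqrt\ell\,\beta^{-2})$.

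The roots cost $O(\ell\log\ell)$, and every other list is sorted by $O(1)$ children. Summing over the levels completes the proof. ∎

## E. Proof of Proposition 6

Fix $v$. For a block $m$, let $n_m\in\{0,\dots,4\}$ count its pool points, other than the inliers themselves, with residual at most $4\delta$ at $g_v$. In each such pool point, $x$ has law $\mu$ and is independent of $y$. So the $n_m$ are independent, with means at most $p=C\Lambda\delta^d$.

Call a block *mixed* if it contains an inlier, and *pure* otherwise. There are at most $k$ mixed blocks. By the Chernoff bound and (2), with probability $1-O(\ell^{-8})$,
$$\sum_{m\text{ mixed}}n_m\le2kp+C\log\ell\le k/8,\qquad\sum_{m\text{ pure}}n_m\le2\ell p+C\log\ell.\tag{6}$$
By property 1, the contribution of the mixed blocks to $S_v$ then differs from $k_v$ by at most $k/8$.

Swapping $y_i$ and $y_j$ in a pure block preserves the law of the data, the unsigned pool and every $n_m$. By property 3, it negates that block's contribution to $S_v$ and leaves the others unchanged. Condition on the data up to these swaps. The pure blocks contribute $\sum_m\xi_mc_m$, where the $\xi_m$ are independent uniform signs and the $c_m$ are fixed, with $|c_m|\le n_m$.

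As $\sum c_m^2\le4\sum n_m$, Hoeffding's inequality and (6) give
$$\Big|\sum_m\xi_mc_m\Big|\le C\sqrt{(\ell p+\log\ell)\log\ell}\le k/8$$
with probability $1-O(\ell^{-8})$. Since $\delta\ge1/\ell$, there are $O(\ell^7)$ motions $g_v$, and a union bound finishes the proof. ∎
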